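# Sparse Approximate Interpolation and Kadec's Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $m$ nodes is displaced from its Chebyshev angle by at most a fixed fraction $\alpha<1/2$ of the spacing. Given data at the nodes and $\epsilon>0$, we seek a cosine polynomial of degree less than $m$ that fits the data within $\epsilon$ in the 2-norm and has the least number of terms, $\mathrm{Opt}(\epsilon)$. The linear system is square and nonsingular. We show that the problem is NP-hard for every $\alpha>0$, and that, unless P = NP, its approximability changes exactly at Kadec's constant $1/4$. Relative to $\mathrm{Opt}(\epsilon/2)$, polynomial time suffices for a constant ratio when $\alpha<1/4$, and for ratio $O(m^{8\alpha-2}\ln^3m)$ when $\alpha\ge1/4$. For every $\alpha>1/4$, every polylogarithmic ratio is NP-hard to achieve. Under the Projection Games Conjecture, so is a ratio $m^{c(\alpha-1/4)}$, where $c>0$ does not depend on $\alpha$.

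## 1. Introduction

Natarajan (1995) studied the problem of finding the sparsest $x$ with $\|Ax-b\|_2\le\epsilon$. He proved that it is NP-hard. He also proved that, for a matrix with independent columns and $\|b\|_2>\epsilon$, a greedy algorithm reaches error $\epsilon$ with at most

$$\left\lceil 18\,\mathrm{Opt}(\epsilon/2)\,\|\bar A^+\|_2^2\,\ln(\|b\|_2/\epsilon)\right\rceil \tag{1}$$

nonzero entries. Here $\bar A^+$ is the pseudo-inverse of $A$ after its columns are scaled to unit length. His motive was interpolation at irregular nodes, where a sparse interpolant is cheap to evaluate. He treated radial basis functions as the main example, and observed that polynomial and trigonometric interpolation raise the same question.

For general matrices, much has been learned since. Foster, Karloff, and Thaler (2015) ruled out approximation within $2^{\log^{1-\zeta}n}$ for $n$ columns, unless NP has randomized quasi-polynomial algorithms. Axiotis and Sviridenko (2021) removed the logarithm in (1) with a different algorithm. Lin, Mirrokni, and Woodruff (2026) showed, under a small-set expansion hypothesis, that linear dependence on the restricted condition number cannot be improved by a power.

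These lower bounds design the matrix entry by entry. In interpolation only the nodes are free, and a good experiment spreads them almost evenly. The lower bounds therefore leave open the possibility that, for such matrices, the factor $\|\bar A^+\|_2^2$ is unnecessary. We know of no earlier hardness result for square trigonometric interpolation at nearly equispaced nodes.

The conditioning of these systems has been studied closely. Kadec (1964) proved that a basis of exponentials remains stable under displacements of at most $\alpha<1/4$ of the spacing, and an example of Levinson (1940) shows that $1/4$ is sharp. Finite versions are due to Marzo and Seip (2009) and Yu and Townsend (2023). For larger displacements, see Austin and Trefethen (2017) and Chen, Lin, and Zhang (2026). Poor conditioning weakens the bound (1), but does not by itself make a problem hard.

We show that $1/4$ is also a computational threshold. Unless P = NP, sparse cosine interpolation has a polynomial-time algorithm with polylogarithmic ratio if and only if $\alpha\le1/4$. The positive half follows from (1) and a conditioning estimate. The negative half, Theorem 3, is the main result. It shows that, for every $\alpha>1/4$, no polynomial-time algorithm can replace $\|\bar A^+\|_2^2$ in (1) by a power of $\ln m$, unless P = NP.

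The construction uses nodes that are close to two grids at once. They lie within $\alpha$ of the given grid. After a few points are added, they lie within less than $1/4$ of a slightly finer grid. Kadec's theorem on the finer grid then describes all the approximate null vectors of $A$, and small movements of the nodes write a system of linear equations into these vectors.

We do not determine whether a constant ratio is possible at $\alpha=1/4$. Our lower bound of a power of $m$ depends on the Projection Games Conjecture, and its exponent matches the upper bound only up to a constant factor.

## 2. Hardness

Fix a rational $\alpha$ with $0<\alpha<1/2$. Constants may depend on $\alpha$ unless we say otherwise. Nodes $\theta_1,\dots,\theta_m$, with $m\ge2$, have *jitter* $\alpha$ if

$$\theta_j=\frac{\pi}{m}\left(j-\frac12+\delta_j\right),\qquad|\delta_j|\le\alpha .$$

**Problem SAS($\alpha$).** The input consists of rational numbers $u_j=\cos\theta_j$ for nodes with jitter $\alpha$, a vector $b\in\mathbb Q^m$, and a rational $\epsilon>0$. Put $A_{jt}=\cos t\theta_j$ for $0\le t<m$. Find a sparsest $x$ with $\|Ax-b\|_2\le\epsilon$.

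The entry $A_{jt}$ is the Chebyshev polynomial $T_t$ evaluated at $u_j$. Thus $A$ is rational, and the problem is also that of sparse polynomial interpolation in the Chebyshev basis. At the unperturbed nodes the columns are orthogonal, and sorting solves the problem. Any positive jitter removes this ease.

**THEOREM 1.** *SAS($\alpha$) is NP-hard.*

*Proof.* We reduce from the problem of deciding whether a graph on $n$ vertices has an independent set of size $k$. We may take $n$ large. Set $m=13n^3$ and $\gamma=m^{-10}$, and identify vertex $i$ with the frequency

$$t_i=3n^3+2ni^2+i.$$

The positive differences $t_i-t_j$ are distinct, since such a difference determines $i-j$ modulo $2n$, and then $i+j$. They are below $3n^3$, while all sums $t_i+t_j$ lie strictly between $6n^3$ and $m$.

Let $\Delta$ be the set of positive differences that come from edges. With $\theta_j^0=\pi(j-\frac12)/m$, take

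$$\theta_j=\theta_j^0-\gamma\sum_{l\in\Delta}\frac2l\sin l\theta^0_j+O(\gamma^2),$$

where the last term makes $\cos\theta_j$ rational. The jitter is $O(\gamma m^2)$, which is below $\alpha$. Taylor's formula and discrete orthogonality give

$$\frac1m\sum_j\cos l\theta_j=\gamma\,[l\in\Delta]+O(\gamma^2m^4),\qquad 0<l<m. \tag{2}$$

Let $G=(2/m)A^TA$. It differs from $\mathrm{diag}(2,1,\dots,1)$ by $O(\gamma m^3)$ in norm. By (2), its restriction to $V=\{t_1,\dots,t_n\}$ is the identity plus $\gamma$ times the adjacency matrix, up to $O(\gamma^2m^4)$ in each entry.

Put $b=A\mathbf 1_V$. Given $x$, let $Z=\{t\in V:x_t=0\}$, and write $\mathbf 1_V-x=\mathbf 1_Z+y$, so that $y$ vanishes on $Z$. If $Z$ spans $e(Z)$ edges, then

$$\frac2m\|Ax-b\|_2^2=|Z|+2\gamma e(Z)+o(\gamma)+2y^TG\mathbf 1_Z+y^TGy .$$

The last two terms vanish for $y=0$. In general their sum is at least $\frac12\|y\|_2^2-O(\gamma m^{7/2})\|y\|_2\ge-o(\gamma)$.

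Choose $\epsilon$ with $k+\gamma/2\le2\epsilon^2/m\le k+\gamma$. An independent set $Z$ of size $k$ gives the solution $\mathbf 1_{V\setminus Z}$, with $n-k$ nonzero entries. Conversely, a solution with at most $n-k$ nonzero entries has $|Z|\ge k$, and the error bound then forces $|Z|=k$ and $e(Z)=0$. ∎

## 3. The algorithm

An algorithm has *ratio* $\rho(m)$ if it returns an $x$ with $\|Ax-b\|_2\le\epsilon$ and at most $\rho(m)\,\mathrm{Opt}(\epsilon/2)$ nonzero entries.

Natarajan's Algorithm Greedy repeatedly selects the column that most reduces the least-squares residual. We start it from a truncation of the exact interpolant. The use of an initial solution to reduce the logarithm in (1) is taken from Boutsidis, Liberty, and Sviridenko (2015).

**Algorithm Truncate**

1. Compute $x^*=A^{-1}b$.
2. For $k=0,\dots,m$, let $x^{(k)}$ keep the $k$ entries of $x^*$ of largest magnitude. Run Greedy on $(A,\,b-Ax^{(k)},\,\epsilon)$, and add its output to $x^{(k)}$.
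3. Return the sparsest of the resulting vectors.

**THEOREM 2.** *Algorithm Truncate runs in polynomial time. Its ratio is $O(1)$ for $\alpha<1/4$, and $O(m^{8\alpha-2}\ln^3m)$ for $1/4\le\alpha<1/2$.*

For $P(\theta)=\sum_t\hat P(t)e^{it\theta}$, write $\|P\|^2=\sum_t|\hat P(t)|^2$. For a finite set $X$, let $\|P\|_X^2$ be the mean of $|P|^2$ over $X$. We use the following form of Kadec's theorem. If $X$ arises from $N$ equispaced points on the circle by moving each at most $\beta<1/4$ of the spacing, and $P$ is a combination of $N$ consecutive exponentials, then

$$\sqrt2\,\sin\!\big(\pi(\tfrac14-\beta)\big)\,\|P\|\le\|P\|_X\le2\|P\|. \tag{3}$$

For odd $N$ this follows from Corollary 2.4 of Yu and Townsend (2023). Their proof does not depend on parity. Kadec's expansion gives $e^{i\delta v}-1=\sum_lc_l(\delta)f_l(v)$ for $|v|\le\pi$, with $|f_l|\le1$ and

$$\sum_l\max_{|\delta|\le\beta}|c_l(\delta)|=1-\cos\pi\beta+\sin\pi\beta.$$

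Once the frequencies are centered, the perturbation of the unitary Fourier matrix $F$ is $\sum_l\mathrm{diag}(c_l(\delta_j))\,F\,\mathrm{diag}(f_l(2\pi t/N))$. Its norm is at most the displayed sum, which gives (3).

The next lemma belongs to the conditioning theory cited in the introduction. We claim no novelty for it, and include a proof for completeness.

**LEMMA 1.** *If $X$ consists of $m$ nodes with jitter $\alpha$, then $\|P\|\le\Lambda\|P\|_X$ for every cosine polynomial $P$ of degree less than $m$. Here $\Lambda=O(1)$ for $\alpha<1/4$, and $\Lambda=O(m^{4\alpha-1}\ln m)$ otherwise.*

*Proof.* The points $\pm\theta_j$ perturb a grid of $N=2m$ points on the circle. For $\alpha<1/4$, apply (3).

Let $\alpha\ge1/4$. By compactness we may assume that $N$ is large. Rescale the circle to have length $N$, with nodes $x_j=j+\delta_j$, and let $|k-j|$ denote cyclic distance. Put

$$\phi(y)=\frac N\pi\sin\frac{\pi y}N,\qquad W(y)=\prod_j\phi(y-x_j).$$

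For combinations of $N$ consecutive exponentials with centered frequencies, Lagrange's formula takes the values at the $x_j$ to the values at the points $k+\frac12$ by the matrix

$$M(\delta)_{kj}=\frac{W(k+\frac12)}{W'(x_j)\,\phi(k+\frac12-x_j)}.$$

By Parseval's identity, it suffices to bound $\|M(\delta)\|_2$.

For integers $n\not\equiv0 \pmod N$ and $|v|\le\alpha+\frac12$,

$$\ln|\phi(n+v)|=\ln|\phi(n)|+v\frac{\phi'(n)}{\phi(n)}+O(|n|^{-2}).$$

The quotients $\phi'(n)/\phi(n)$ are at most $1/|n|$ in magnitude, and they sum to zero over the nonzero residues. Hence both $|W(k+\frac12)|$ and $|W'(x_k)|$ are within constant factors of

$$e^{h_k}\prod_{n=1}^{N-1}\phi(n),\qquad\text{where}\quad h_k=\sum_{l\ne k}\delta_l\frac{\phi'(l-k)}{\phi(l-k)}.$$

Set $\beta=\frac14-1/\ln N$ and $\delta'=(\beta/\alpha)\delta$. Replacing $\delta$ by $\delta'$ changes $h_k$ by at most $2(\alpha-\beta)(1+\ln N)$. Therefore $M(\delta)=D_1M'D_2$, where $D_1,D_2$ are diagonal with norms $O(N^{2(\alpha-\beta)})$, and

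$$M'_{kj}=M(\delta')_{kj}\,\frac{\phi(k+\frac12-j-\delta'_j)}{\phi(k+\frac12-j-\delta_j)}=M(\delta')_{kj}\left(1+O\Big(\frac1{1+|k-j|}\Big)\right).$$

By the Cauchy–Schwarz inequality, each row and each column of $M'-M(\delta')$ has absolute sum $O(\|M(\delta')\|_2)$. Thus $\|M'\|_2=O(\|M(\delta')\|_2)$, which is $O(\ln N)$ by (3). Finally, $N^{4(\alpha-\beta)}=e^4N^{4\alpha-1}$. ∎

*Proof of Theorem 2.* If $P=\sum_tx_t\cos t\theta$, then $\|Ax\|_2=\sqrt m\|P\|_X$ and $\|x\|_2/\sqrt2\le\|P\|\le\|x\|_2$. So $\|A^{-1}\|_2\le\Lambda\sqrt{2/m}$. The columns of $A$ have length at most $\sqrt m$, and hence $\|\bar A^+\|_2^2\le2\Lambda^2$. The condition number $\kappa=\|A\|_2\|A^{-1}\|_2$ is polynomial in $m$, and by (3) it is bounded when $\alpha<1/4$.

Take $k=\mathrm{Opt}(\epsilon/2)$, attained by $x$. Then

$$\|x^*-x^{(k)}\|_2\le\|x^*-x\|_2\le\|A^{-1}\|_2\,\epsilon/2,$$

so $b-Ax^{(k)}$ has norm at most $\kappa\epsilon/2$. The vector $x-x^{(k)}$ fits this right-hand side within $\epsilon/2$, using at most $2k$ entries. By (1), the output has at most $k+\lceil72k\Lambda^2\ln\kappa\rceil$ nonzero entries. Lemma 1 now gives the stated ratios. All the steps consist of rational linear algebra and comparisons. ∎

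## 4. The threshold

We reduce from the following problem.

**Label Cover with soundness $\lambda$.**

*Instance.* A bipartite graph without isolated vertices, an alphabet $\Sigma$, and, for each edge $(u,v)$, a possibly partial map $\pi_{uv}$ from $\Sigma$ to $\Sigma$. The size $n$ bounds both $|\Sigma|$ and the number of edges. A labeling satisfies $(u,v)$ if $\pi_{uv}$ takes the label of $u$ to the label of $v$.

*Question.* Does some labeling satisfy every edge, or does every labeling satisfy at most a fraction $\lambda(n)$ of them?

This is NP-hard for $\lambda=(\ln n)^{-C}$ and every fixed $C$; see Dinur and Steurer (2014, Corollary 1.4). For $\lambda=2^{-(\ln n)^{1-\zeta}}$ and every fixed $0<\zeta<1$, it is hard under quasi-polynomial reductions, by the PCP theorem and Raz (1998). The Projection Games Conjecture of Moshkovitz (2015) implies that it is NP-hard for $\lambda=n^{-c_0}$, for some $0<c_0\le1$.

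**THEOREM 3.** *Let $1/4<\alpha<1/2$ and $\sigma=(\alpha-\frac14)/27$. Suppose that a polynomial-time algorithm for SAS($\alpha$) always returns a vector with error at most $\epsilon$ and at most $\rho(m)\,\mathrm{Opt}(\epsilon/m^\sigma)$ nonzero entries.*

1. *If $\rho(m)=O((\ln m)^C)$ for some $C$, then P = NP.*
2. *If $\rho(m)=O(2^{(\ln m)^{1-\zeta}})$ for some $0<\zeta<1$, then NP has quasi-polynomial-time algorithms.*
3. *If the Projection Games Conjecture holds, with $c_0$ as above, and $\rho(m)=O(m^{c_0(\alpha-1/4)/200})$, then P = NP.*

*The guarantee is needed only for large $m$, and only on instances with $\|b\|_2/\epsilon\le2m$.*

For large $m$ we have $\mathrm{Opt}(\epsilon/2)\le\mathrm{Opt}(\epsilon/m^\sigma)$. So the theorem applies to algorithms of ratio $\rho(m)$, and also to bounds that carry the logarithm in (1).

The proof uses six lemmas. Lemma 2 passes from Label Cover to linear equations. Lemmas 3 and 4 supply the parts of a polynomial whose zeros will be the nodes, and Lemma 5 locates those zeros. Lemmas 6 and 7 bound the optimum in the two cases. Throughout, $n$ is large in terms of $\alpha$, and

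$$\tau=\frac{\alpha-1/4}{3}\in\Big(0,\frac1{12}\Big),\qquad\mu=\frac12-4\tau,\qquad L=n^5.$$

The first step follows Arora, Babai, Stern, and Sweedyk (1997), with a margin added. A vector *misses* an equation if the two sides differ by at least $1/L$.

**LEMMA 2.** *From a Label Cover instance with $k$ edges, one can compute in polynomial time an $L\times L$ system $Hz=f$, with entries in $\{0,\pm1\}$, that has the following properties.*

*(a) If some labeling satisfies every edge, then some $z\in\{0,1\}^L$ satisfies all but $k$ of the equations.*

*(b) If every labeling satisfies at most a fraction $\lambda\ge1/n$ of the edges, then every $z\in\mathbb R^L$ misses at least $k/\lambda$ equations.*

*Proof.* Take an unknown $z_{u,a}$ for each vertex $u$ and label $a$. For each edge $(u,v)$ and label $a$, write the equation $z_{u,a}=0$. Then write $n^2$ copies of each of the equations

$$\sum_cz_{v,c}=1,\qquad\sum_{a:\,\pi_{uv}(a)=c}z_{u,a}=z_{v,c}, \tag{4}$$

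the first for each right vertex $v$, and the second for each edge $(u,v)$ and label $c$. Pad the system with unused unknowns and equations $0=0$. The indicator vector of a satisfying labeling proves (a).

Suppose that $z$ misses fewer than $k/\lambda\le n^2$ equations. Then it misses none of (4), so each right vertex $v$ has a label $c_v$ with $z_{v,c_v}\ge1/(2n)$. For a left vertex $u$, list the labels $a$ with $|z_{u,a}|\ge1/L$, and let $\ell_u$ be their number.

For every edge $(u,v)$, some listed label is mapped to $c_v$, since otherwise (4) would give $z_{v,c_v}<(n+1)/L$. Also $\sum_{(u,v)}\ell_u<k/\lambda$. Label each $v$ by $c_v$, and each $u$ at random from its list. By convexity, the expected fraction of satisfied edges is at least $k/\sum_{(u,v)}\ell_u>\lambda$. This proves (b). ∎

We next take a polynomial whose zeros are equally spaced except for one wider gap. Such polynomials were studied by Suffridge (1976). Here they serve as a periodic form of Levinson's example. For an integer $S\ge2$, put

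$$\omega=\frac{2\pi}{2S+1-\mu},\qquad y_j=\Big(j-\frac\mu2\Big)\omega,$$

$$g(y)=\prod_{j=1}^S2(\cos y-\cos y_j)=\sum_{|s|\le S}w_se^{isy}.$$

Since $y_{2S+1-j}=2\pi-y_j$, the zeros of $g$ in a period are $y_1,\dots,y_{2S}$.

**LEMMA 3.** *We have $0<w_0\le w_1\le\dots\le w_S=1$. There is a constant $c_1\in(0,1]$, independent of $S$, such that*

$$|g(y)|\ge\frac{c_1S^{-\mu}}{y}\qquad\text{for } y=y_j\pm\tau\omega,\quad1\le j\le S. \tag{5}$$

*Proof.* The numbers $e^{iy_j}=-e^{i(j-S-1/2)\omega}$ form a geometric progression. The $q$-binomial theorem gives

$$w_{S-l}=\prod_{r=1}^l\frac{\sin((2S+1-r)\omega/2)}{\sin(r\omega/2)}=\prod_{r=1}^l\frac{\sin((r-\mu)\omega/2)}{\sin(r\omega/2)}.$$

For $r\le S$, the angles in the last product lie in $(0,\pi/2)$. As $\sin x/x$ decreases on $(0,\pi)$, each factor lies between $1-\mu/r$ and $1$. This proves the first claim. Moreover, $1-\mu/r\ge(1-1/r)^\mu$ for $r\ge2$. Hence $w_0\ge S^{-\mu}/2$ and $g(0)\ge S^{1-\mu}$.

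Now let $y=y_1\pm\tau\omega$, so that $3\omega/4<y<\omega\le\pi/2$. We have

$$\frac{g(y)}{g(0)}=\prod_{j=1}^S\left(1-\frac{\sin^2(y/2)}{\sin^2(y_j/2)}\right).$$

The first factor has magnitude

$$\frac{\sin(\tau\omega/2)\,\sin((y+y_1)/2)}{\sin^2(y_1/2)}\ge\frac{4\tau}{\pi^2}.$$

For $j\ge2$ we have $\sin(y/2)/\sin(y_j/2)\le\pi/(2j-\frac12)<0.9$, so the product of the other factors exceeds a positive absolute constant. Since $\omega\ge2/S$, inequality (5) follows for $j=1$.

Finally, $|g(y)|=\prod_{j=1}^{2S}|2\sin((y-y_j)/2)|$. For $y=u\omega\in(0,\pi)$ with $g(y)\neq0$, cancellation gives

$$\frac{|g(y+\omega)|}{|g(y)|}=\frac{\sin((u+\mu/2)\omega/2)}{\sin((u+1-\mu/2)\omega/2)}\ge\frac{u+\mu/2}{u+1-\mu/2}\ge\frac u{u+1}.$$

Thus $y|g(y)|$ does not decrease when $y$ is increased by $\omega$. All the points in (5) lie in $(0,\pi)$, so (5) follows for every $j$. ∎

We must also store $L$ unknowns in one sequence that is negligible at most positions. We do this by giving the unknowns disjoint sets of frequencies. Let $d$ be a prime between $5L^{15}$ and $10L^{15}$, and let $R=\{r\in\mathbb Z:|r|\le(d-1)/2\}$. For sequences of period $d$, write

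$$(\psi*q)(t)=\sum_{r\in R}\psi(t-r)\,q(r).$$

**LEMMA 4.** *There are explicit real even sequences $\psi_p,q_p$ of period $d$, for $1\le p\le L$, and a set of at most $3d/L^2$ "bad" residues in $R$, with the following properties.*

*(a) Each $q_p$ is nonnegative, has mean $1$, and is at most $e^{-L}$ at every residue that is not bad.*

*(b) $\sum_p\sum_{r\in R}|\psi_p(r)|\le d$.*

*(c) $\psi_p*q_p=1-q_p$, and $\psi_p*q_{p'}=0$ for $p'\ne p$.*

*Proof.* Put $D=L^7$, $n_p=LD+p$, and $\Omega_p=\{an_p:1\le|a|\le D\}$. The elements of these sets are less than $d/2$ in magnitude. If $an_p=a'n_{p'}$ with $1\le a,a'\le D$, then $|a-a'|LD=|a'p'-ap|<LD$, so $a=a'$ and $p=p'$. Hence the sets $\Omega_p$ are disjoint modulo $d$. Define

$$q_p(r)=4^D\binom{2D}{D}^{-1}\cos^{2D}\frac{\pi n_pr}d,\qquad\psi_p(r)=-\frac1d\sum_{\xi\in\Omega_p}e^{2\pi i\xi r/d}.$$

By the binomial theorem, $q_p-1$ has all its frequencies in $\Omega_p$. Convolution with $-\psi_p$ is the projection onto those frequencies. This gives the mean of $q_p$, and (c). The sum in (b) is at most $2DL\le d$.

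Call $r$ bad if $n_pr/d$ is within $L^{-3}$ of an integer for some $p$. Multiplication by $n_p$ permutes the residues, so at most $L(2dL^{-3}+1)\le3d/L^2$ residues are bad. At any other residue,

$$q_p(r)\le(2D+1)\exp(-\pi^2D/L^6)\le e^{-L}.\qquad∎$$

We now assemble the instance. Set

$$B=L^{\lceil7/\tau\rceil},\qquad S=2LB,\qquad m=Sd.$$

Then $m\le20L^{17+7/\tau}\le L^{9/\tau}$, and so $m^\sigma\le L$.

Every integer has a unique expression $t=sd+r$ with $r\in R$. Call $s$ its *level* and $r$ its *residue*. Divide the levels $1,\dots,S$ into $2L$ consecutive *blocks* of $B$ levels each. Let $I_l$ be the set of integers whose level is in block $l$. A level is *interior* if it and both of its neighbors lie in one block.

Append $L$ equations $0=0$ to $Hz=f$, so that block $l$ corresponds to equation $l$. Put $h_l=\sum_pH_{lp}\psi_p$. Choose a rational $\gamma$ with

$$\frac{c_1S^{-\mu}}{14Ld}\le\gamma\le\frac{c_1S^{-\mu}}{7Ld},$$

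and define

$$\Pi(\theta)=g(d\theta)+2\gamma\sum_{l=1}^L\sum_{t\in I_l}h_l(t)\cos t\theta,\qquad Y(\theta)=2\gamma\sum_{l=1}^Lf_l\sum_{t\in I_l}\cos t\theta. \tag{6}$$

The two double sums have degree at most $(m+d)/2$, so $\Pi$ has degree $m$. Its zeros will be the nodes, and the values of $Y$ will be the data. Call the $d$ points $2\pi a/d$, for $0\le a<d$, the *centers*.

**LEMMA 5.** *The polynomial $\Pi$ has $2m$ simple zeros on the circle, none of them a center. The set $X$ of its zeros in $(0,\pi)$ consists of $m$ nodes with jitter $\alpha-1/(24S)$. The zeros and the centers together arise from $2m+d$ equispaced points by moving each at most $\frac14-\tau$ of the spacing.*

*Proof.* Since $h_l$ has period $d$, the sum $\sum_{t\in I_l}h_l(t)e^{it\theta}$ is $\sum_{r\in R}h_l(r)e^{ir\theta}$ times a geometric sum with ratio $e^{id\theta}$. By Lemma 4(b), its magnitude is at most $d/|\sin(d\theta/2)|$. So if $d\theta\equiv y\pmod{2\pi}$ and $0<|y|\le\pi$, then

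$$|\Pi(\theta)-g(d\theta)|\le\frac{2\pi\gamma Ld}{|y|}<\frac{c_1S^{-\mu}}{|y|}. \tag{7}$$

Consider the $2m$ disjoint arcs

$$\theta=\frac{2\pi a+y_j+\xi\omega}d,\qquad|\xi|\le\tau,$$

where $0\le a<d$ and $1\le j\le2S$. None contains a center. The function $g(d\theta)$ has opposite signs at the ends of each arc. By (5), (7), and the evenness of $g$, so does $\Pi$. As $\Pi$ has degree $m$, it has one simple zero in each arc and no others.

The displacement of such a zero from the original grid is

$$\frac{m\theta}\pi-\Big(2Sa+j-\frac12\Big)=\frac{(1-\mu)(S+\frac12-j)+2S\xi}{2S+1-\mu}.$$

Since $(1-\mu)/2+\tau=\alpha$, its magnitude is at most $2S\alpha/(2S+1-\mu)\le\alpha-1/(24S)$. The displacement from the finer grid is

$$\frac{(2m+d)\theta}{2\pi}-\big((2S+1)a+j\big)=\frac{\mu(j-S-\frac12)+(2S+1)\xi}{2S+1-\mu}.$$

Its magnitude is at most

$$\frac{\mu(S-\frac12)+(2S+1)\tau}{2S+1-\mu}\le\frac\mu2+\tau=\frac14-\tau.$$

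The remaining points of the finer grid have indices $(2S+1)a$, and they are exactly the centers. ∎

The equations appear in the multiples of $\Pi$. Given a real even sequence $q$ of period $d$, put

$$Q(\theta)=\sum_{r\in R}q(r)e^{ir\theta},\qquad v(r)=\big((\psi_p*q)(r)\big)_{p\le L}\in\mathbb R^L.$$

Let $t=sd+r$, where $s$ is an interior level of block $l$. The coefficient of $e^{it\theta}$ in $g(d\theta)Q(\theta)$ is $w_sq(r)$. All the integers $t-r'$ with $r'\in R$ lie in $I_l$, so the rest of $\Pi Q$ contributes $\gamma(h_l*q)(r)$. Therefore

$$\widehat{(Y-\Pi Q)}(t)=\gamma\,\big(f-Hv(r)\big)_l-w_s\,q(r). \tag{8}$$

**LEMMA 6.** *Suppose that some $z\in\{0,1\}^L$ satisfies all but $k\ge1$ of the equations. Then some cosine polynomial $F$ of degree less than $m$, with at most $3kBd$ terms, satisfies $\|F-Y\|_X\le3Ld$.*

*Proof.* Take $q=\sum_pz_pq_p$. By Lemma 4(c), $v(r)_p=z_p(1-q_p(r))$. The cosine polynomial $Y-\Pi Q$ agrees with $Y$ on $X$. We obtain $F$ from it by deleting two groups of terms.

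First delete the frequencies $|t|\ge m$. Only $g(d\theta)Q(\theta)$ reaches these. Since $w_S=1$, the coefficient at $\pm(m+r)$ is $-q(r)$ for $0\le r\le(d-1)/2$. By Lemma 4(a), the deletion changes each value by at most $2Ld$.

Next delete the frequencies $\pm t$ for which the residue of $t$ is not bad, and the level of $t$ is interior to a block whose equation $z$ satisfies. By (8) and Lemma 4(a), each such coefficient has magnitude at most $2Le^{-L}$. This changes each value by at most $4mLe^{-L}\le1$.

Of the surviving frequencies $0\le t<m$, at most $kBd$ lie in blocks of unsatisfied equations. At most $(4L+1)d\le Bd$ have a level that is not interior. At most $3(S+1)d/L^2\le Bd$ have a bad residue. The total is at most $3kBd$. ∎

**LEMMA 7.** *Suppose that every $z\in\mathbb R^L$ misses at least $K\ge1$ equations. Then every cosine polynomial $F$ of degree less than $m$ with*

$$\|F-Y\|_X\le\eta:=\frac{\tau\gamma\sqrt{Bd}}{4L}$$

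*has at least $KBd/2$ terms.*

*Proof.* Let $Q$ be the trigonometric polynomial of degree at most $(d-1)/2$ that equals $(Y-F)/\Pi$ at the centers. By uniqueness it is real and even. Let $q$ be its coefficient sequence, extended periodically.

The polynomial $Y-\Pi Q-F$ is a combination of $2m+d$ consecutive exponentials. It vanishes at the centers, and it equals $Y-F$ at the zeros of $\Pi$. By Lemma 5, we may apply (3) on the finer grid with $\beta=\frac14-\tau$. Since $\sqrt2\sin\pi\tau\ge\tau$, we get

$$\|Y-\Pi Q-F\|\le\eta/\tau. \tag{9}$$

This bound holds however large $Q$ may be.

Fix a residue $r$. We claim that (8) has magnitude at least $\gamma/(2L)$ on at least $K(B-2)$ interior levels. Note that $K\le L$, because the appended equations are never missed.

Suppose first that $w_{LB}|q(r)|\ge\gamma/(2L)$. On the last $L$ blocks, (8) equals $-w_sq(r)$, and $w_s\ge w_{LB}$. These blocks supply $L(B-2)$ levels.

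Otherwise $w_s|q(r)|<\gamma/(2L)$ throughout the first $L$ blocks. The vector $v(r)$ misses at least $K$ of their equations, and each missed equation supplies $B-2$ levels. This proves the claim.

Summing over $r$, we find at least $K(B-2)d$ frequencies in $(0,m)$ at which the coefficient of $Y-\Pi Q$ has magnitude at least $\gamma/(2L)$. By (9), $\hat F$ vanishes at no more than $(2L\eta/(\tau\gamma))^2=Bd/4$ of them. So $F$ has at least $K(B-2)d-Bd/4\ge KBd/2$ terms. ∎

*Proof of Theorem 3.* We first compare the errors in Lemmas 6 and 7. From the choices of $\gamma$, $d$, and $B$, there are positive constants $c,c'$ such that

$$\frac{\eta}{Ld}\ge c\,\frac{S^{1/2-\mu}}{L^{7/2}d^{3/2}}\ge c'\,\frac{S^{4\tau}}{L^{26}}\ge c'L^2. \tag{10}$$

Next we make the instance rational. The coefficients of $\Pi$ are given by explicit formulas, and $|\Pi(\theta)|$ is the product of $|2\sin((\theta-\theta')/2)|$ over its $2m$ zeros $\theta'$. Hence $|\Pi|\ge m^{-12m}$ at distance at least $m^{-5}$ from the zeros. Bisection on the arcs of Lemma 5, with polynomially many bits, therefore locates each zero to within $O(m^{-5})$ in polynomial time.

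Move each point of $X$ by at most $m^{-4}$ to a point with rational cosine, and call the resulting set $\tilde X$. It has jitter $\alpha$. A cosine polynomial $P$ of degree less than $m$ satisfies $|P'|\le\sqrt2\,m^{3/2}\|P\|$, and Lemma 1 gives $\|P\|=O(m\ln m)\|P\|_X$. Consequently

$$\tfrac12\|P\|_X\le\|P\|_{\tilde X}\le2\|P\|_X. \tag{11}$$

Let $b$ consist of the values of $Y$ on $\tilde X$, which are rational. Choose a rational $\epsilon$ between $6L^2d\sqrt m$ and $12L^2d\sqrt m$. As $|Y|\le2m$, we have $\|b\|_2/\epsilon\le2m$.

Suppose that some labeling satisfies every edge. Lemmas 2 and 6, together with (11), give a solution with error at most $6Ld\sqrt m\le\epsilon/L\le\epsilon/m^\sigma$. Hence

$$\mathrm{Opt}(\epsilon/m^\sigma)\le3kBd. \tag{12}$$

Suppose instead that every labeling satisfies at most a fraction $\lambda$ of the edges. By (11) and (10), any solution $F$ with error at most $\epsilon$ has $\|F-Y\|_X\le24L^2d\le\eta$. Lemmas 2 and 7 give

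$$\mathrm{Opt}(\epsilon)\ge\frac{kBd}{2\lambda}. \tag{13}$$

By (12) and (13), counting the nonzero entries of the algorithm's output decides Label Cover whenever $\rho(m)=o(1/\lambda(n))$. The reduction takes polynomial time, and

$$m\le L^{9/\tau}=n^{135/(\alpha-1/4)}.$$

The three assertions follow on taking $\lambda=(\ln n)^{-C-1}$, $\lambda=2^{-(\ln n)^{1-\zeta/2}}$, and $\lambda=n^{-c_0}$, respectively. ∎

Theorems 1 and 3 also hold for real trigonometric interpolation on the whole circle. Use the $2m$ nodes $\pm\theta_j$, even data, and the basis consisting of $\cos t\theta$ for $0\le t<m$ and $\sin t\theta$ for $1\le t\le m$. Deleting the sine terms of a solution increases neither its error nor its number of terms. So the optimum is that of the cosine problem, with the tolerance scaled by $\sqrt2$.
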